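# Data placement over many epochs with upload/download limits: a nearly tight storage–upload trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to plan the contents of co-operating end-node caches over $T$ billing epochs. Each cache has storage and upload limits, traffic is billed on tiered plans, and each new copy has a fixed price. Jaiswal, Majumder, Naidu and Shrivastava gave a constant-factor multi-criteria approximation for the serving cost of one epoch, and left guarantees across epochs open. We determine the achievable trade-off, up to lower-order factors, for unit-size objects and demands known in advance.

For every $L\ge1$, a randomized polynomial-time algorithm exceeds the upload limits by a factor $O(L)$. It exceeds the storage limits and, in expectation, the optimal cost by a factor $\tilde O(1+\sqrt{(\log T)/L})$. Here $\tilde O$ hides $(\log\log N)^4$ for instance size $N$, and the download and server allowances are stretched by $1+\varepsilon$. Conversely, unless NP has randomized quasi-polynomial algorithms, no polynomial-time algorithm achieves cost and storage factors $\log^\sigma T$ with upload factor $\log^\rho T$, for any constants with $2\sigma+\rho<1$.

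## I. Introduction

A content provider can relieve its server by letting set-top boxes and hot-spots serve one another. These nodes have small disks and monthly usage caps. Requests served from a node's own disk are free, while requests served to others use up its upload allowance. Jaiswal et al. [1] modelled this setting. For the serving cost of one epoch they gave a constant-factor approximation with a constant blow-up of the storage and upload limits.

A real system runs for many epochs. Allowances are reset each month, but cached objects stay in place, and replacing them costs money. A good placement must therefore suit many demand patterns at once. The method of [1] treats one epoch at a time and handles placement costs by branch and bound. Its authors point out that it gives no guarantee over multiple epochs.

We show that the constant guarantees do not extend, and we find what replaces them. Up to lower-order factors, the boundary of what can be computed efficiently is
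$$(\text{storage blow-up})^2\times(\text{upload blow-up})\approx\log T .$$

The intuition for the square is as follows. Suppose each object has $c$ random copies and each cache can upload $L$ objects. A failure needs about $cL$ requested objects to crowd onto the same $c$ caches. That takes $c^2L$ unlucky choices, and $T$ epochs provide $T$ opportunities. The work lies in attaining this bound for arbitrary caches with changing contents, and in proving that no efficient algorithm does substantially better.

### A. Contributions

All results concern the offline, unit-size model of Section III.

- We give an algorithm for the whole horizon, including placement and replacement costs. Its upload blow-up is $O(L)$, and its cost and storage factors are $\tilde O(1+\sqrt{(\log T)/L})$ (Theorem VI.1).
- We prove that these exponents are optimal unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. The lower bound on storage survives a polynomially large loss in cost, and the lower bound on cost survives any storage blow-up (Theorem III.1).
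- Consequently, under the same assumption, the best common factor for cost, storage and upload is $(\log N)^{1/3}$, up to lower-order factors. With constant upload blow-up, the best exponent is $1/2$.

## II. Roadmap

Section III defines the problem and states the lower bound. Section IV discusses earlier work. Section V rounds fractional solutions of a special form, and Section VI reduces the general problem to that form. Section VII concludes. The appendix proves the lower bound and one lemma from Section V.

## III. System Model and Problem Formulation

There are caches $C_1,\dots,C_n$ and a server $C_0$, which holds all $m$ unit-size objects. A coordinator knows the demands of all $T\ge2$ epochs. Limits and demands are nonnegative integers, and prices are nonnegative.

| Symbol | Meaning |
|---|---|
| $s_i$ | storage limit of $C_i$ |
| $u_i,\ d_i$ | upload and download limits per epoch |
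| $\alpha_0,\ \beta_i$ | prices of excess server upload and excess download |
| $\gamma$ | price of placing one copy |
| $r^t_{jk}$ | requests for object $k$ at $C_j$ in epoch $t$ |
| $N$ | $16+n+m+T+\sum r^t_{jk}$ |
| $\lambda$ | $\lceil\log_2\log_2N\rceil+2$ |

### A. Problem Formulation

A *plan* chooses the set $Y_i^t$ of objects at each cache in each epoch, with $Y_i^0=\emptyset$ and $|Y_i^t|\le s_i$. A request for a locally stored object is free. Every other request is assigned to the server or to a cache holding the object.

As in [1], excess upload is taken to be cheapest at the server, so the limits $u_i$ for $i\ge1$ are hard constraints. Also as in [1], placement is billed per copy and is not counted against the limits. Let $\hat u_0^t$ be the server's upload and $\hat d_j^t$ the download of $C_j$ in epoch $t$. The cost of the plan is
$$\gamma\sum_{t,i}|Y_i^t\setminus Y_i^{t-1}|+\sum_t\Big[\alpha_0(\hat u_0^t-u_0)^++\sum_j\beta_j(\hat d_j^t-d_j)^+\Big].\tag{1}$$

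**Multi-Epoch Data Placement Problem:** find a plan of minimum cost. We denote this cost by OPT.

The case $\gamma=\alpha_0=1$, $u_0=0$, $\beta_j=0$ measures total *server traffic*. This is the quantity targeted in [1, Section VI-B], summed over the epochs.

### B. Solution Approach

Fix $\varepsilon\in(0,1]$; hidden constants may depend on it. An *$(a,b,L)$-approximation* returns a plan that always uses storage at most $bs_i$ and upload at most $Lu_i$ at each cache. Its expected cost, with the allowances $u_0$ and $d_j$ in (1) multiplied by $1+\varepsilon$, is at most $a\cdot\mathrm{OPT}$. For server traffic, this last relaxation has no effect.

The following theorem is proved in Appendix A.

**Theorem III.1.** *Let $\sigma,\rho\ge0$ be constants with $2\sigma+\rho<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, there is no randomized polynomial-time $(a,b,L)$-approximation with*
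$$a\le T^{0.99},\qquad \min(a,b)=O(\log^\sigma T),\qquad L=O(\log^\rho T).$$
*This holds for server traffic, with all caches but one identical and $\log N=O(\log T)$. Constant $a,b,L$ are impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Sections V and VI match these exponents by LP rounding.

## IV. Related Work

The closest work is [1]. Metric data placement [2], [3] and class-constrained packing [4], [5] treat a single demand pattern.

If each object has one copy that never moves, balancing uploads over $T$ epochs is $T$-dimensional vector scheduling [6]. That problem has $O(\log T/\log\log T)$-approximations [7], [8], and Sandeep [9] proved $(\log T)^{1-\epsilon}$ hardness under a quasi-polynomial assumption. These results correspond to one end of our trade-off. They do not allow the algorithm extra copies, which change the exponent.

Counting arguments like the one in our introduction are familiar from shared-memory simulation [10], and random replication is standard for parallel disks [11]. Those works guard against arbitrary request sets on identical devices. Here the algorithm competes with the best plan for the given requests, so counting alone gives no computational lower bound.

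Lemma V.4 uses a standard rounding in the style of Shmoys and Tardos [12]. The four-query test in Appendix A adapts the Hadamard-coded repetitions of Khot [13] and of Håstad and Venkatesh [14]. Changing one factor of a product at a time is an idea from Chan's direct sums [15], and the Cauchy–Schwarz count of cubes is classical; see [16]. Our contribution there is to attach a separate test to each pair of directions of a cube. This keeps the number of epochs small enough to give the optimal exponents.

## V. Solution for a Simplified Data Placement Problem

### A. Overall Approach

We sample copies at $A$ times their fractional rate. An object is then obstructed by overloaded caches with probability only $e^{-\Omega(A^2L)}$. However, it may receive too few useful copies, and our bound on that event is only $e^{-\Omega(A)}$. Such objects use a *backup* placement. The backup would be congested if all objects used it, but few do. The remaining failures are repaired one epoch at a time.

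For a nonnegative sequence with $w^0=0$, define its *influx* as $\Delta(w)=\sum_t(w^t-w^{t-1})^+$. For a sequence of vectors, sum over the coordinates. The influx of an integral placement is the number of copies it pays for. The influx of a union of placements is at most the sum of their influxes.

**Lemma V.1.** *Given $w$, one can compute nonnegative integers $\langle w\rangle^t\in(w^t-2,\,w^t]$ with $\Delta(\langle w\rangle)\le\Delta(w)$. If $w^t\ge2$, then $\langle w\rangle^t\ge\max(1,w^t/3)$.*

*Proof.* Take $\max(0,\lfloor w^t-\xi\rfloor)$ with $\xi$ uniform in $[0,1)$. The floor is monotone in $w^t$ and has mean $w^t-1$, so the expected influx is at most $\Delta(w)$. At most $T+1$ different sequences arise as $\xi$ varies, and we take the best. For the last claim, an integer $h>w^t-2\ge0$ satisfies $h\ge1$ and $w^t<h+2\le3h$. ∎

We use the following Chernoff bound. If variables $Z_l\in[0,z]$ have total mean at most $\mu$, then
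$$\Pr\Big[\sum Z_l\ge\tau\Big]\le(e\mu/\tau)^{\tau/z}.\tag{2}$$
This holds for independent or negatively associated variables [17]. It also holds if the mean of each $Z_l$, conditioned on the past, is at most a fixed $\mu_l$, with $\sum\mu_l\le\mu$. For independent variables of total mean exactly $\mu$, we also have $\Pr[\sum Z_l<\mu/2]\le e^{-\mu/(8z)}$.

### B. Pooled Instances

Let $L\ge9$, and let $C$ be a large absolute integer constant. Let $c\ge1$ be the least power of two with $c^2\lambda^4L\ge\log T$. We allow either of two sampling rates:
$$A=Cc\lambda^4\qquad\text{or}\qquad A=C\lceil\log T\rceil.\tag{3}$$

A *pooled instance* has at most $2N$ *machines*. Machine $i$ has integer storage $s_i\ge1$ and upload limit $u_i$. The machines are partitioned into *pools* of identical machines. A pool has upload $u$ per machine and total upload $P$, its *capacity*. Both are powers of two in $[1,2^{2^\lambda})$, and no two pools have the same pair $(u,P)$.

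We are given real demands $D_k^t\ge0$, fractional placements $y^t_{ik}\ge0$ with $y^0=0$, and flows $x^t_{ik}\ge0$. Machines in one pool have equal values of $x$ and $y$. In every epoch, omitting the superscript,
$$\sum_ix_{ik}=D_k,\qquad\sum_kx_{ik}\le u_i,\qquad\sum_ky_{ik}\le s_i,\tag{4}$$
$$x_{ik}\le\min(u_i,D_k)\,y_{ik},\qquad x_{ik}>0\ \Rightarrow\ y_{ik}\le1/A.\tag{5}$$

We seek integral placements that can deliver a constant fraction of every demand. Objects with $D_k=0$ need no flow and are ignored when routing that epoch.

### C. Three Placements

**The sampled placement.** Machine $i$ has $As_i$ slots. In epoch $t$, a slot holds object $k$ with probability $y^t_{ik}/s_i$, and is empty with the remaining probability. Consecutive epochs are joined by a maximal coupling, and all slots evolve independently. A slot newly receives $k$ with probability $(y^t_{ik}-y^{t-1}_{ik})^+/s_i$. Hence the expected influx is at most $A\Delta(y)$.

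Fix an epoch. Let $I_{ik}$ indicate that some slot of $i$ holds $k$. These indicators are negatively associated [17], and they are independent across machines. If $x_{ik}>0$, then (5) gives $\mathbb EI_{ik}\ge1-e^{-Ay_{ik}}\ge Ay_{ik}/2$. Define
$$f_{ik}=\frac{x_{ik}I_{ik}}{\mathbb EI_{ik}}\ \le\ \frac{2\min(u_i,D_k)}{A},$$
with $f_{ik}=0$ when $x_{ik}=0$. Then $\mathbb Ef_{ik}=x_{ik}$.

Machine $i$ is *overloaded* if $\sum_kf_{ik}>Lu_i$. Object $k$ is *short* if $\sum_if_{ik}<D_k/2$. It is *blocked* if more than $D_k/4$ of its flow $f$ lies on overloaded machines.

**Lemma V.2.** *An object is short with probability at most $e^{-A/16}$, and blocked with probability at most $e^{-A^2L/64}$. The indicators of shortness are negatively associated.*

*Proof.* The first bound is the lower-tail bound with $\mu/z=A/2$. The shortness indicators are decreasing functions of disjoint sets of the $I_{ik}$, so they are negatively associated.

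Fix $k$. If $i$ is overloaded, then $\sum_{k'\ne k}f_{ik'}>(L-1)u_i$. By (2), this event has probability at most
$$\big(e/(L-1)\big)^{(L-1)A/2}\le e^{-AL/4}.$$
By negative association, $Z_i=f_{ik}\mathbf 1[i\text{ overloaded}]$ has mean at most $x_{ik}e^{-AL/4}$. The $Z_i$ are independent and at most $2D_k/A$. A second use of (2) bounds the probability of blocking by $(4e\cdot e^{-AL/4})^{A/8}\le e^{-A^2L/64}$. ∎

**The backup placement.** This is the only place where pools are used. The proof is in Appendix B.

**Lemma V.3.** *Let $A=Cc\lambda^4$. In expected polynomial time one can find a placement with storage $O(As_i)$ and influx $O(A\Delta(y))$. In every epoch, it supports flows $g$ with*
$$\sum_ig_{ik}=D_k,\qquad g_{ik}\le u_i/c,\qquad\sum_kg_{ik}\le120\cdot2^\lambda u_i .$$

**The repair placement.** This one is computed separately for each epoch.

**Lemma V.4.** *For each epoch one can find a placement that delivers every $D_k$ with storage $2s_i$ and upload $3u_i$. It has at most $4\sum_iy_{ik}$ copies of object $k$.*

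*Proof.* Consider the bipartite graph of pairs with $x_{ik}>0$. Give each edge the weight $w_{ik}=\min(u_i,D_k)$ and the value $z_{ik}=2x_{ik}/w_{ik}\le2y_{ik}\le1$. At each vertex, order the edges by decreasing weight.

The prefixes of these orders form two laminar families, one for each side, so their incidence matrix is totally unimodular. We can therefore round $z$ to a 0/1 vector that changes every prefix sum by less than one. By summation by parts, the weighted sum at a vertex changes by at most its largest weight.

Send flow $w_{ik}$ on each chosen edge. Object $k$ receives at least $2D_k-D_k$. Machine $i$ sends at most $2u_i+u_i$ and has at most $2s_i$ edges. Since $\sum_iz_{ik}\ge2$, object $k$ has at most $2\sum_iz_{ik}\le4\sum_iy_{ik}$ edges. ∎

### D. Rounding a Pooled Instance

We describe the procedure for $A=Cc\lambda^4$.

**(Step 1)** Compute and store the backup placement. Then, independently, draw and store the sampled placement.

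**(Step 2)** In each epoch, call machine $i$ *flooded* if $\sum_{k\text{ short}}g_{ik}>Lu_i$. An object *fails* if it is blocked, or if more than half of its flow $g$ lies on flooded machines.

**(Step 3)** Route the objects that do not fail. Those that are not short use $f$ on the machines that are not overloaded. Those that are short use $g$ on the machines that are not flooded.

**(Step 4)** For each failed object, store its repair copies for this epoch and use their flows.

For $A=C\lceil\log T\rceil$, omit the backup, and let an object fail if it is short or blocked.

**Theorem V.5.** *The procedure delivers at least $D_k/4$ of every object in every epoch, with storage $O(As_i)$ and upload $O(Lu_i)$. Its expected influx is $O(A\Delta(y))$.*

*Proof.* The bounds on delivery, storage and upload hold by construction. It remains to count the repair copies.

Let $A=Cc\lambda^4$, and fix the backup placement. The short objects put expected backup load at most $120\cdot2^\lambda e^{-A/16}u_i\le e^{-1-A/32}u_i$ on machine $i$. Each contributes at most $u_i/c$. By Lemma V.2 and (2), the machine is flooded with probability at most $e^{-AcL/32}$. By Markov's inequality, an object fails with probability at most
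$$e^{-A^2L/64}+2e^{-AcL/32}\le1/T,$$
since $AcL\ge C\log T$. For the other rate, Lemma V.2 gives the bound $1/T$ directly.

In every epoch, $\sum_{i,k}y^t_{ik}\le\Delta(y)$. Hence the expected number of repair copies over all epochs is at most $4\Delta(y)$. ∎

## VI. Solution for the Data Placement Problem

### A. LP Formulation

We may assume $s_i\le m$ and $u_i\le N$. Let $y^t_{ik}\in[0,1]$ describe the placement. Let $x^t_{ijk}\ge0$ be the demand for $k$ at $C_j$ served by $C_i$. In each epoch we require $\sum_{i\ge0}x_{ijk}=r_{jk}$ and, for $i\ge1$,
$$x_{ijk}\le r_{jk}y_{ik},\qquad\sum_{j\ne i}x_{ijk}\le u_iy_{ik},\qquad\sum_k\sum_{j\ne i}x_{ijk}\le u_i,\qquad\sum_ky_{ik}\le s_i .$$

The objective is (1), with first term $\gamma\Delta(y)$, with $\hat u_0=\sum_{j,k}x_{0jk}$, and with $\hat d_j=\sum_k\sum_{i\ne j}x_{ijk}$. It is convex and piecewise linear, so this is a linear program. Its value is at most OPT. Fix an optimal solution and put $\varepsilon_0=\varepsilon/4$.

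### B. Reduction to a Pooled Instance

**(Step 1: local requests)** Store $k$ at $C_j$ whenever $\langle2y_{jk}/\varepsilon_0\rangle^t\ge1$. This uses storage $O(s_j)$ and influx $O(\Delta(y))$. If $k$ is not stored, then $y_{jk}<\varepsilon_0$, so the LP downloads at least $(1-\varepsilon_0)r_{jk}$ of it at $C_j$. Our downloads are therefore at most $1+\varepsilon$ times those of the LP.

**(Step 2: the server)** In a given epoch, let $R_k$ be the total demand for $k$ at the caches that did not store it in Step 1. The LP serves at most $\varepsilon_0R_k$ of this demand locally. If it sends at least $(1-2\varepsilon_0)R_k$ to the server, we send all of it there. Our server upload is thus at most $1+\varepsilon$ times that of the LP.

For each remaining object, let $x_{ik}$ be the part of $R_k$ that $C_i$ uploads in the LP. Then
$$\sum_ix_{ik}\ge\varepsilon_0R_k,\qquad x_{ik}\le\min(u_i,R_k)\,y_{ik}.$$

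**(Step 3: pools)** Caches with $u_i=0$ or $s_i=0$ upload nothing and take no further part. Round the other $u_i$ up to powers of two. For each resulting value $u$, rank its caches by decreasing storage, starting from rank 1.

Replace each nonempty block of ranks $[2^j,2^{j+1})$ by a pool of $2^j$ machines. Each machine has upload $u$ and the storage of the cache of rank $2^j$. Spread the block's totals of $x$ and $y$ evenly over the pool. This preserves the capacity constraints and the inequalities of Step 2, and does not increase $\Delta(y)$.

The pool with $j=0$ is run on the cache of rank 1. A pool with $j\ge1$ is run on the caches of ranks $[2^{j-1},2^j)$, with two machines per cache. Those caches have at least as much storage as the machines. Each cache runs at most three machines, so returning to the real caches loses constant factors. There are at most $2n$ machines, and every capacity is at most $2N^2<2^{2^\lambda}$.

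**(Step 4: large fractions)** Put $D_k=\varepsilon_0R_k/2$. Multiply $y$ and the machines' storage by $2/\varepsilon_0$, rounding the storage up. Now $\sum_ix_{ik}\ge2D_k$ and $x_{ik}\le\min(u_i,D_k)y_{ik}$.

Store $k$ on machine $i$ whenever $\langle2Ay_{ik}\rangle^t\ge1$. This uses storage $O(As_i)$ and influx $O(A\Delta(y))$, and it treats all machines of a pool alike. If these machines carry at least $D_k$ of the flow $x$, keep that flow; the object is then settled for this epoch.

Otherwise the other machines carry at least $D_k$, and they all have $y_{ik}<1/A$. Keep only their flow, scaled down to total $D_k$. Setting demand and flow to zero for all objects settled here or in Step 2 leaves a pooled instance satisfying (4) and (5).

**(Step 5: rounding)** Apply Theorem V.5, and multiply its flows and those kept for settled objects in Step 4 by $8/\varepsilon_0$. Every object not sent to the server now receives at least $R_k$, and each cache uploads $O(Lu_i)$. By integrality of bipartite flows, whole requests can be assigned within the same bound. Requests that have become local only reduce the traffic.

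The resulting plan has serving cost at most $1+\varepsilon$ times that of the LP, once the allowances are stretched by $1+\varepsilon$. Its expected placement cost is $O(A)$ times that of the LP. Replacing $L$ by $\max(L,9)$ and taking the smaller rate in (3) proves our main algorithmic result.

**Theorem VI.1.** *For every $L\ge1$, multi-epoch data placement has a randomized $(a,a,O(L))$-approximation, running in expected polynomial time, with*
$$a=O\Big(\min\Big\{\log T,\ \ \lambda^4+\lambda^2\sqrt{(\log T)/L}\Big\}\Big).$$

For bounded $T$, all three factors are constant, with placement and replacement costs included. For general $T$, take $L=\log^{1/3}N$ or $L=1$ and compare with Theorem III.1.

**Corollary VI.2.** *Cost, storage and upload factors of $(\log N)^{1/3+o(1)}$ are achievable simultaneously. With constant upload blow-up, cost and storage factors of $(\log N)^{1/2+o(1)}$ are achievable. Neither exponent can be lowered unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

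## VII. Conclusions

Under a standard complexity assumption, we have determined the exponents of the trade-off between cost, storage and upload for offline placement of unit-size objects over many epochs. Storage enters quadratically: doubling it does the work of quadrupling the upload limits. Questions not addressed here include removing the $\log\log N$ factors, allowing objects of different sizes, and letting placement traffic use the caches' spare allowances.

## References

[1] S. Jaiswal, A. Majumder, K. V. M. Naidu, N. Shrivastava. Bulk content delivery using co-operating end-nodes with upload/download limits. arXiv:1209.1887, 2012.

[2] I. Baev, R. Rajaraman, C. Swamy. Approximation algorithms for data placement problems. *SIAM J. Comput.*, 2008.

[3] S. Guha, K. Munagala. Improved algorithms for the data placement problem. *SODA*, 2002.

[4] L. Golubchik, S. Khanna, S. Khuller, R. Thurimella, A. Zhu. Approximation algorithms for data placement on parallel disks. *SODA*, 2000.

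[5] H. Shachnai, T. Tamir. On two class-constrained versions of the multiple knapsack problem. *Algorithmica*, 2001.

[6] C. Chekuri, S. Khanna. On multidimensional packing problems. *SIAM J. Comput.*, 2004.

[7] D. Harris, A. Srinivasan. The Moser–Tardos framework with partial resampling. *J. ACM*, 2019.

[8] S. Im, N. Kell, J. Kulkarni, D. Panigrahi. Tight bounds for online vector scheduling. *SIAM J. Comput.*, 2019.

[9] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. arXiv:2101.02854, 2021.

[10] E. Upfal, A. Wigderson. How to share memory in a distributed system. *J. ACM*, 1987.

[11] P. Sanders, S. Egner, J. Korst. Fast concurrent access to parallel disks. *Algorithmica*, 2003.

[12] D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 1993.

[13] S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. *FOCS*, 2001.

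[14] J. Håstad, S. Venkatesh. On the advantage over a random assignment. *Random Struct. Algorithms*, 2004.

[15] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 2016.

[16] W. T. Gowers. A new proof of Szemerédi's theorem. *Geom. Funct. Anal.*, 2001.

[17] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Struct. Algorithms*, 1998.

[18] S. Khot, A. K. Ponnuswami. Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. *ICALP*, 2006.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[20] T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory Comput.*, 2009.

[21] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.

[22] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

## Appendix

### A. Proof of Theorem III.1

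Auxiliary symbols in this appendix are local to it. We use two published results.

**Linear equations [18].** There is a quasi-polynomial-time reduction from 3SAT to systems $E$ of equations over $\mathbb F_2$, each in at most three variables. Put $\ell=\log_2|E|$. In the YES case, some assignment violates at most an $\eta=2^{-\Omega(\sqrt\ell)}$ fraction of the equations. In the NO case, every assignment violates at least a $\nu=\Omega(\ell^{-3})$ fraction.

**Parallel repetition [19], [20].** A two-prover game with bounded answer sets and value at most $1-\epsilon$ has $r$-fold repeated value $e^{-\Omega(\epsilon^3r)}$.

Consider the game in which one prover receives a random equation and the other a random variable of it. They win if the first gives a satisfying assignment that agrees with the second's value. In the NO case this game has value at most $1-\nu/3$. Its $r$-fold repetition therefore has value at most $e^{-\kappa r}$, where $\kappa=\Omega(\nu^3)$. We may take $1/\kappa$ to be an integer. Put $\theta=\kappa/24$.

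#### 1) Squares

Let $M$ be an integer to be chosen later. Draw a tuple $U=(e_1,\dots,e_M)$ of independent uniform equations. Obtain a *view* $V$ by replacing each equation, independently with probability $\theta$, by a uniformly random one of its variables.

The space $\mathbb F_2^U$ has one coordinate for each pair $(j,\text{variable of }e_j)$. The coordinates retained by $V$ span the subspace $\mathbb F_2^V$. Let $\mathbf 1_j$ be the indicator of block $j$, and let $b_j$ be the right-hand side of $e_j$.

A *point* is a triple $(U,w,z)$ with $w\in\mathbb F_2^U$ and $z\in\mathbb F_2$. Under an assignment $\varphi$ to the variables of $E$, its *color* is $z+w\cdot\varphi|_U$. It is *good* if $\varphi$ satisfies every equation of $U$.

To *lift* a triple $(V,w,z)$ with $w\in\mathbb F_2^V$, draw $U$ conditioned on $V$, draw a uniform $\xi\in\mathbb F_2^M$, and output the point
$$\Big(U,\ \ w+\sum_j\xi_j\mathbf 1_j,\ \ z+\sum_j\xi_jb_j\Big).$$

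For $\tau\in\mathbb F_2$, define a distribution $\mu_\tau$ on *squares* of points $(v_\omega)_{\omega\in\{0,1\}^2}$. First draw $V$. Then draw four pairs $(w_\omega,z_\omega)\in\mathbb F_2^V\times\mathbb F_2$, uniformly subject to $\sum w_\omega=0$ and $\sum z_\omega=\tau$. Finally, lift the four triples independently.

**Lemma A.1.**

*(i) Under $\mu_0$, the rows $(v_{00},v_{01})$ and $(v_{10},v_{11})$ are independent and identically distributed given a suitable random variable. The same holds for the columns.*

*(ii) If all four points of a square in the support of $\mu_1$ are good, then their colors are not all equal.*

*(iii) In the NO case, for all functions $F_\omega$ from points to $[0,1]$,*
$$\Big|\mathbb E_{\mu_0}\prod_\omega F_\omega(v_\omega)-\mathbb E_{\mu_1}\prod_\omega F_\omega(v_\omega)\Big|\le2e^{-\theta^2M/2}.$$

*Proof.* For (i), condition on $V$ and on $(w_{00}+w_{01},\,z_{00}+z_{01})$. The pairs $(w_{00},z_{00})$ and $(w_{10},z_{10})$ remain independent and uniform, and each determines its row before lifting. Columns are symmetric.

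For (ii), a good lift of $(V,w,z)$ has color $z+w\cdot\varphi|_V$. So the four colors sum to 1.

For (iii), let $G_{\omega,V}(w,z)$ be the mean of $F_\omega$ on a lift of $(V,w,z)$. Put $h_{\omega,V}(w)=\frac12\big(G_{\omega,V}(w,0)-G_{\omega,V}(w,1)\big)$. Fourier expansion shows that the difference in (iii) equals
$$2\,\mathbb E_V\sum_{\psi\in\mathbb F_2^V}\prod_\omega\hat h_{\omega,V}(\psi).$$
Let $\psi(V)$ maximize $|\hat h_{00,V}|$. By Parseval's identity and Cauchy–Schwarz, the difference has absolute value at most $2X$, where $X=\mathbb E_V|\hat h_{00,V}(\psi(V))|$.

Put $f_U(w)=\frac12\big(F_{00}(U,w,0)-F_{00}(U,w,1)\big)$. Call $\pi\in\mathbb F_2^U$ *satisfying* if $\pi\cdot\mathbf 1_j=b_j$ for all $j$. Averaging over $\xi$ cancels all other characters, so
$$\hat h_{00,V}(\psi)=\mathbb E_{U|V}\sum_{\pi\text{ satisfying},\ \pi|_V=\psi}\hat f_U(\pi).$$
Let $p_U(\pi)=\Pr_{V|U}[\pi|_V=\psi(V)]$. With sums over satisfying $\pi$, Cauchy–Schwarz and Parseval give
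$$X\le\mathbb E_U\sum_\pi|\hat f_U(\pi)|\,p_U(\pi)\le\Big(\mathbb E_U\sum_\pi p_U(\pi)^2\Big)^{1/2}=(\mathbb E\,\mathcal N)^{1/2}.$$
Here $V,V'$ are independent views of $U$, and $\mathcal N$ counts the satisfying $\pi$ that extend both $\psi(V)$ and $\psi(V')$.

Let $J$ count the positions where both views have a variable. At such a position there are at most two choices for $\pi$, and at any other position at most one. Thus $\mathcal N\le2^J$, and
$$\mathbb E\,\mathcal N^2\le(1+3\theta^2)^M\le e^{3\theta^2M}.$$

Let $J'$ count the positions where $V$ has an equation and $V'$ a variable. Condition on which positions are replaced in each view, and on both views outside these $J'$ positions. The maps $\psi(V)$ and $\psi(V')$ then define strategies for the $J'$-fold repeated game. These strategies win whenever $\mathcal N>0$. Since $J'$ is binomial with parameters $M$ and $\theta(1-\theta)$,
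$$\Pr[\mathcal N>0]\le\mathbb Ee^{-\kappa J'}\le e^{-\theta\kappa M/4}=e^{-6\theta^2M}.$$
By Cauchy–Schwarz, $\mathbb E\,\mathcal N\le e^{-3\theta^2M/2}$. Hence $X\le e^{-3\theta^2M/4}$, which proves (iii). ∎

All four points have the same marginal distribution under both $\mu_0$ and $\mu_1$. Its probabilities have a common denominator of size $(|E|/\theta)^{O(M)}$. Replace each point by a number of clones proportional to its probability, and let each lift choose a clone uniformly and independently.

Each $v_\omega$ is now uniform on a set $\Omega$ with $\log|\Omega|=O(M\ell)$. Lemma A.1 still holds, by averaging $F_\omega$ over clones. The last coordinate of a point is uniform and independent of the rest, so under any assignment exactly half of $\Omega$ has each color.

#### 2) The caching instance

Fix positive integers $c$, $L'$ and $R$. Let $d\ge3$ be least with $2^d>4cL'(d+2)$. Put
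$$K=2^d,\quad p=\binom d2,\quad Q=2^p,\quad\delta=\tfrac12(Q+1)^{-4c},\quad M=\big\lceil2\theta^{-2}\ln(4p\,\delta^{-K})\big\rceil .$$

The objects are the $m=|\Omega|^p$ tuples of points indexed by the pairs $i<j$ in $\{1,\dots,d\}$. There are $Q$ *helper* caches, each with storage $2m/Q$ and upload limit $d+2$. One further cache, with no storage or upload, makes all requests. The objective is server traffic.

A choice of one square $v^{ij}$ for each pair $i<j$ defines a *cube* of $K$ objects:
$$o_\omega=\big(v^{ij}_{\omega_i\omega_j}\big)_{i<j},\qquad\omega\in\{0,1\}^d .$$
For every choice of squares from the support of $\mu_1$, create an epoch with one request for $o_\omega$ per index $\omega$. These at most $m^4$ epochs form a *round*. The instance repeats the round $R$ times.

**Lemma A.2.** *In the YES case, if $pM\eta\le1/Q$, then $\mathrm{OPT}\le2m$.*

*Proof.* Take an assignment violating at most an $\eta$ fraction of the equations. Name the helpers by the vectors of $\mathbb F_2^p$. Store each object at the helper named by the colors of its $p$ points. This puts $m/Q$ objects at each helper.

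Call an object *bad* if one of its points is not good. There are at most $pM\eta m\le m/Q$ bad objects, and we store them at every helper. The placement respects the storage limits, never changes, and costs at most $2m$.

Fix an epoch and a helper. Let $Z\subseteq\{0,1\}^d$ index the requested objects that are not bad and have this helper's color vector. Suppose $Z$ showed all four patterns on some pair of coordinates $i<j$. Then the four points of $v^{ij}$ would be good and equally colored, contrary to Lemma A.1(ii). So $Z$ has VC dimension at most one, and the Sauer–Shelah lemma [21] gives $|Z|\le d+1$.

The helper serves these requests. There are at most $K\le Q$ requests for bad objects, and we give at most one to each helper. No request goes to the server. ∎

**Lemma A.3.** *In the NO case, every set $S$ of at least $\delta m$ objects contains all objects requested in some epoch of each round.*

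*Proof.* First draw the $p$ squares independently from $\mu_0$. Let $\Phi_r$ be the product of $\mathbf 1_S(o_\omega)$ over all $\omega$ with $\omega_{r+1}=\dots=\omega_d=0$. Then $\mathbb E\Phi_0\ge\delta$.

Write $\Phi_r=\Phi_{r-1}\Phi'_{r-1}$, where the second factor collects the indices with $\omega_r=1$. Condition on all squares whose pair omits $r$. For each pair containing $r$, use Lemma A.1(i) to make the two halves of its square, corresponding to $\omega_r=0$ and $\omega_r=1$, independent and identically distributed. Then $\Phi_{r-1}$ and $\Phi'_{r-1}$ are conditionally independent and identically distributed. Hence $\mathbb E\Phi_r\ge(\mathbb E\Phi_{r-1})^2$, and so $\mathbb E\Phi_d\ge\delta^K$.

Now switch the squares from $\mu_0$ to $\mu_1$, one at a time. With all other squares fixed, $\Phi_d$ is a product of four 0/1 functions, one for each point of the square being switched. By Lemma A.1(iii), the switches together change $\mathbb E\Phi_d$ by at most $2pe^{-\theta^2M/2}\le\delta^K/2$. So $\Phi_d=1$ for some choice of squares in the support of $\mu_1$. ∎

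Call a plan *acceptable* if it meets three conditions:

- its cost is less than $R$;
- its upload blow-up is at most $L'$;
- its cost is at most $2cm$, or its storage blow-up is at most $c$.

**Lemma A.4.** *In the NO case there is no acceptable plan.*

*Proof.* An acceptable plan has a round of cost zero. In that round it places no new copies and does not use the server. By either alternative in the third condition, at most $2cm$ copies exist at the start of the round. So at least half of the objects have at most $4c$ copies.

There are at most $(Q+1)^{4c}$ sets of at most $4c$ helpers. Hence at least $\delta m$ objects have the same such set of hosts. By Lemma A.3, some epoch of the round requests only these objects. Their hosts can upload at most $4cL'(d+2)<K$ objects, a contradiction. ∎

#### 3) Parameters

Choose $\sigma'>\sigma$ and $\rho'>\rho$ with $2\sigma'+\rho'<1$. Let $H=\lceil\ell^B\rceil$, where the constant $B$ satisfies $B(1-2\sigma'-\rho')>19$. Set
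$$c=\lceil H^{\sigma'}\rceil,\qquad L'=\lceil H^{\rho'}\rceil,\qquad R=2^H .$$
Then $d=O(\log H)$, $K=O(cL'd)$, $\ln(1/\delta)=O(cd^2)$ and $\theta^{-2}=O(\ell^{18})$. Therefore
$$\log m=O(pM\ell)\le c^2L'\,\ell^{19}(\log H)^{O(1)}=o(H).$$

It follows that $\log T$ and $\log N$ are both $(1+o(1))H$. The instance can be built in time $2^{O(H)}$, which is quasi-polynomial in the size of the formula. Also $pMQ=2^{O(\log^2\ell)}\le1/\eta$ for large $\ell$, so Lemma A.2 applies.

Run the supposed approximation algorithm. In the YES case, Markov's inequality gives cost at most $6am$ with probability at least $2/3$. For large $\ell$ we have $6am<R$, $L\le L'$ and $\min(3a,b)\le c$, so the plan is then acceptable. In the NO case no acceptable plan exists. Testing the output therefore decides 3SAT in randomized quasi-polynomial time.

For constant $a,b,L$, use Håstad's polynomial-time reduction [22] in place of [18]. It gives $\nu=1/3$ with any constant $\eta>0$. Take $c=\lceil3a\rceil$, $L'=\lceil L\rceil$ and $R=2cm+1$. Now $d$ and $M$ are constants, so we may choose $\eta\le1/(pMQ)$, and the instance has polynomial size. The same test gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

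### B. Proof of Lemma V.3

**Placement.** Put the pool with parameters $(u,P)$ in cell $(\log_2u,\log_2P)$ of a $2^\lambda\times2^\lambda$ grid. A *box* is a product of two dyadic intervals of the grid. Each cell lies in $(\lambda+1)^2$ boxes. Divide each pool into *bundles* of $c$ machines; a pool with fewer than $c$ machines is one bundle.

Let $\Lambda=192\lambda^2$. The *weight* of object $k$ in box $B$ is $w^t_{Bk}=\Lambda\sum_{i\in B}y^t_{ik}$. In epoch $t$, the object has $\min(\mathrm{cap}_B,\langle w_{Bk}\rangle^t)$ *tokens* in $B$. Here $\mathrm{cap}_B=\lceil q/4\rceil$ if $B$ is a single cell whose pool has $q$ bundles, and $\mathrm{cap}_B=1$ otherwise.

For each box containing it, a bundle reserves $2\Lambda\sum_{i\in\text{bundle}}s_i$ *seats*. A token in a seat stands for a copy of its object on every machine of the bundle. The storage used at machine $i$ is at most $2c\Lambda(\lambda+1)^2s_i=O(As_i)$. By Lemma V.1, the influx is at most $c\Lambda(\lambda+1)^2\Delta(y)=O(A\Delta(y))$.

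At the start of an epoch, remove each object's surplus tokens in each box, most recent first. Then insert the new tokens in a fixed order. Each takes a uniformly random free seat of its box, avoiding bundles that already hold a token of the same object and box.

At most half of the box's seats are occupied, and the avoided bundles hold less than a quarter of them. So at least a quarter of the seats are available. Whatever the past, the token lands in a given bundle of a pool with $q$ bundles with probability at most $4/q$.

**Routing.** Fix an epoch and an object with demand $D>0$. Let $P^*$ be a median of the pool capacities under its flow $x$. Thus at least $D/2$ of the flow has $P\le P^*$, and at least $D/2$ has $P\ge P^*$.

By (5), the pool $(u,P)$ carries at most $\min(u,D)P/(uA)$ of this flow. The pools with $P<c\min(u,D)$ therefore carry at most
$$\sum_u\frac{2c\min(u,D)^2}{uA}\le\frac{8cD}{A}\le\frac D4,$$
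where $u$ ranges over powers of two. So at least $D/4$ of the flow lies in the region
$$G=\{(u,P):\ P\ge P^*\text{ and }P\ge c\min(u,D)\}.$$

We now choose disjoint boxes inside $G$ and distribute flow $D$ among the object's tokens in them. A token's flow will be at most $\min(u,D)$ for every cell $(u,P)$ of its box.

*Case 1: at least $D/8$ of the flow in $G$ has $u\ge D$.* This part of $G$ is a quadrant of the grid, and hence a disjoint union of at most $\lambda^2$ boxes. By (5), its weight is at least $\Lambda/8$. One of the boxes has weight at least 2, so it has a token. Give that token flow $D$.

*Case 2: at least $D/8$ of the flow in $G$ has $u<D$.* For each $u<D$, the cells of $G$ form an interval in one row of the grid. In this case, count weight only in cells that carry positive flow. Let $W_u$ be the counted weight of the interval. By (5), $\sum_{u<D}uW_u\ge\Lambda D/8$.

Choose the minimal dyadic subintervals of counted weight at least 2. They are disjoint boxes, and each has a token. Each also has at least a quarter as many tokens as its counted weight:

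- If it has several cells, its counted weight is below 4, by minimality.
- If it is one cell with $q$ bundles, then (5) and the symmetry of the pool give weight $w\le\Lambda cq/A\le q/4$. The cap does not bind, so it has at least $w/3$ tokens.

Let $h_u$ be the total number of these tokens. The rest of the interval consists of at most $h_u+1$ gaps. Each gap is a union of at most $2\lambda$ dyadic intervals, each of counted weight below 2. Hence
$$W_u\le4h_u+4\lambda(h_u+1)\le8\lambda(h_u+1).$$
Since $\sum_{u<D}u\le2D$, we obtain
$$\sum_{u<D}uh_u\ge\frac{\Lambda D}{64\lambda}-2D\ge D.$$
So flow $D$ can be distributed with at most $u$ on each token.

In both cases, split each token's flow evenly over its bundle. This defines $g$. A machine serves at most one of the object's chosen tokens. Its share is at most $u/c$ if its bundle has $c$ machines. Otherwise the bundle is the whole pool, and the share is at most $\min(u,D)\,u/P\le u/c$ by the definition of $G$. Thus $g_{ik}\le u_i/c$.

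**Load.** Fix an epoch and a machine in a pool $(u,P)$ with $q$ bundles. Only objects with $P^*\le P$ can use it. Each such object sends at least half of its flow $x$ to pools of capacity at most $P$. Those pools have total capacity at most $2\cdot2^\lambda P$. So these objects have total demand at most $4\cdot2^\lambda P$.

The flows assigned to tokens do not depend on the random seats. A token lands in the machine's bundle with conditional probability at most $4/q$. The machine then takes a fraction $uq/P$ of its flow. The load is therefore a sum of terms, each at most $u$, whose conditional means have fixed upper bounds totalling at most
$$\frac4q\cdot\frac{uq}{P}\cdot4\cdot2^\lambda P=16\cdot2^\lambda u.$$

Since $2^\lambda\ge4\log_2N$, (2) shows that the load exceeds $120\cdot2^\lambda u$ with probability at most $N^{-4}$. There are at most $2N^2$ pairs of a machine and an epoch. So all load bounds hold with probability at least $1/2$, and we repeat the seating until they do. ∎
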